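\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\tH}{\widetilde H}

\title{A footprint bound for zeros of high multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation decoding of toric codes depends on counting the zeros of multiplicity at least $r$ on a grid with sides $s_1,\ldots,s_m$. Let a non-zero polynomial have degree at most $d_j$ in the $j$-th variable, and put $\rho_j=d_j/(rs_j)$. We prove that if $\sum_j\rho_j+\max_j\rho_j\le1$, then at least $\prod_j(s_j-d_j/r)$ points of the grid have multiplicity less than $r$. This is attained when $r$ divides every $d_j$, and the coefficient of $\max_j\rho_j$ cannot be lowered. For equal $\rho_j$ with sum less than $1$, we find the optimal bound in terms of their common value. For instance, if $\rho_j=1/(m+1)$, more than a fraction $1/e$ of the grid has multiplicity less than $r$, where the Schwartz--Zippel bound gives $1/(m+1)$. The special case of products of univariate polynomials is Feige's inequality.
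\end{abstract}

\section{Introduction}

Let $\K$ be a field and let $S=S_1\times\cdots\times S_m\subseteq\K^m$ be a finite grid, with $s_j=|S_j|$. The \emph{multiplicity} $\mult_pF$ of a non-zero polynomial $F\in\K[X_1,\ldots,X_m]$ at a point $p$ is the least total degree of a monomial of $F(X+p)$. For an integer $r\ge1$, we write
\[
\mu_r(F)=\frac{|\{p\in S:\mult_pF<r\}|}{|S|}.
\]
We consider polynomials whose Newton polytope lies in a box $[0,d_1]\times\cdots\times[0,d_m]$, with all $d_j>0$, and we set
\begin{equation}\label{eq:par}
\rho_j=\frac{d_j}{rs_j},\qquad \rho=\max_j\rho_j,\qquad \delta=1-\sum_{j=1}^m\rho_j .
\end{equation}
The Schwartz--Zippel bound with multiplicities \cite{AS,DKSS,GT13} gives $\mu_r(F)\ge\delta$. For $r=1$ and $d_j<s_j$, the footprint bound \cite{GH} gives the stronger estimate
\begin{equation}\label{eq:foot}
\mu_r(F)\ge\prod_{j=1}^m(1-\rho_j).
\end{equation}

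Such estimates determine the radius that can be proved for multivariate versions of the Guruswami--Sudan algorithm \cite{GS,PW,AS,GT13}. Brazitikos, Garefalakis and Tzanaki \cite{BGT} give such an algorithm for the toric code of any lattice polytope, and they analyse it in two ways. Their Theorem~8 has the product form \eqref{eq:foot}, but its hypotheses keep $r$ bounded. Their Theorem~9 allows $r\to\infty$, but it uses the Schwartz--Zippel bound. In both cases the whole Newton polytope of the polynomial to be estimated is under control, and not just its leading monomial. This suggests the following problem.

\begin{problem}\label{prob}
Given $\rho_1,\ldots,\rho_m$ with $\delta>0$, how small can $\mu_r(F)$ be for a non-zero polynomial $F$ with Newton polytope in $[0,d_1]\times\cdots\times[0,d_m]$? In particular, when does \eqref{eq:foot} hold for every $r$?
\end{problem}

The closest results are due to Geil and Thomsen. They bound the number of $r$-fold zeros by a recursively defined function of the lexicographic leading monomial $X_1^{d_1}\cdots X_m^{d_m}$, and compare this bound with products of univariate linear factors \cite{GT09,GT13}. In \cite[Theorem 17]{GT17} they prove \eqref{eq:foot} when $d_m<rs_m$ and $d_j\le c\,s_j$ for $j<m$, where $c=c(m,r)<1$ for $r\ge2$. This requires $\rho_j<1/r$ for all $j<m$. As we show in Section~\ref{sec:basic}, such a restriction is unavoidable when only that monomial is known.

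Problem~\ref{prob} contains a classical question in probability. If $F$ is a product of univariate polynomials, then its multiplicity at a random point of $S$ is a sum of independent non-negative random variables with means at most $r\rho_j$. The least probability that such a sum stays below $r$ was the subject of conjectures of Samuels \cite{Samuels} and Feige \cite{Feige}, which were settled in 2026. Feige's constant $1/e$ was obtained in \cite{FHW,NW} from a theorem of Vlassis and Thomas \cite{VT}. Ling \cite{Ling} proved Samuels' conjecture, and Han and Nie \cite{HN} refined it. These results concern sums, and the multiplicity of a general polynomial is not a sum of functions of the coordinates, as $X_1-X_2$ already shows.

In this work, we prove the following two bounds, over every field and for all $m$ and $r$.
\begin{itemize}
\item If $\delta\ge\rho$, then \eqref{eq:foot} holds (Theorem~\ref{thm:basic}).
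\item If $\delta>0$, then $\mu_r(F)\ge\delta/(\delta+\rho)$, or else $\mu_r(F)$ is at least both $1/e$ and $(1-\rho)^{(1-\delta)/\rho}$ (Theorem~\ref{thm:general}).
\end{itemize}
For rational $\rho_j$, they solve Problem~\ref{prob} exactly when $\delta\ge\rho$, when $\delta\le\rho/(e-1)$, and when all $\rho_j$ are equal (Corollary~\ref{coro:exact}). In the remaining case we show only that the answer lies between $1/e$ and $1/2$.

The proofs rest on a strengthening of the Efron--Stein inequality that involves the size of the support of a function. Our induction on the mean and the support follows the pattern of Samorodnitsky's proof of an inequality on the Hamming cube \cite{Samo}, where the estimate \eqref{eq:cs} below also appears. The reduction to two-point laws is standard \cite{Feige}, and the conditional mean that we call $V$ is also central in \cite{Ling,HN}. None of the results on sums is used.

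In Section~\ref{sec:prelim}, we turn the problem into one about functions on a product space. Section~\ref{sec:basic} contains the inductive step and the proof of \eqref{eq:foot}. In Section~\ref{sec:general}, we treat the whole range $\delta>0$ and return to toric codes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Admissible functions}
Let $\Omega=\Omega_1\times\cdots\times\Omega_m$ be a product of finite probability spaces. We denote by $\E_j$ the average over the $j$-th coordinate, and we write $x_+=\max\{x,0\}$. Given positive numbers $\rho_1,\ldots,\rho_m$, define $\rho$ and $\delta$ as in \eqref{eq:par}. A function $\nu:\Omega\to[0,\infty)$ is \emph{admissible} if there are functions $\nu_1,\ldots,\nu_m$, with $\nu_j$ independent of the $j$-th coordinate, such that at every point
\begin{equation}\label{eq:adm}
\nu_j\le\nu,\qquad \E_j\nu\le\nu_j+\rho_j,\qquad \sum_{j=1}^m(\nu-\nu_j)\ge\nu .
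\end{equation}
The last condition is the reverse of the one that defines self-bounding functions \cite{BLM}. A sum of independent non-negative variables with means at most $\rho_j$ is admissible.

\begin{prop}\label{prop:mult}
Let $F\neq0$ have degree at most $d_j$ in $X_j$ for every $j$. Then $\nu(p)=\frac1r\mult_pF$ is admissible on $S$, with the uniform measure and the parameters \eqref{eq:par}.
\end{prop}

\begin{proof}
Let $\Gamma_p$ be the set of exponent vectors of $F(X+p)$, and let $|\alpha|=\sum_i\alpha_i$. Put
\[
r\nu_j(p)=\min_{\alpha\in\Gamma_p}(|\alpha|-\alpha_j).
\]
If $\alpha\in\Gamma_p$ has $|\alpha|=\mult_pF$, then $r(\nu-\nu_j)(p)\ge\alpha_j$ for all $j$. This gives the first and third conditions in \eqref{eq:adm}.

Now fix the coordinates $p_i$ with $i\ne j$, and expand
\[
F=\sum_{\alpha'}F_{\alpha'}(X_j)\prod_{i\ne j}(X_i-p_i)^{\alpha'_i}.
\]
Then $r\nu_j(p)$ is the least $|\alpha'|$ with $F_{\alpha'}\ne0$, so it does not depend on $p_j$. For an $\alpha'$ that attains this minimum, we have $\mult_pF\le r\nu_j(p)+\mult_{p_j}F_{\alpha'}$. Since $\deg F_{\alpha'}\le d_j$, the last term has average at most $d_j/s_j$ over $p_j\in S_j$.
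\end{proof}

\paragraph{The variance deficit}
For $u:\Omega\to[0,\infty)$, we write
\[
\mu=\Pr[u>0],\qquad a=\E u,\qquad V=a/\mu .
\]
We call $(\mu,a)$ the \emph{state} of $u$. A state is either $(0,0)$ or a point of $(0,1]\times(0,\infty)$, and $V$ is used only in the second case. The deficit in the Efron--Stein inequality is
\[
\D(u)=\sum_{j=1}^m\E(u-\E_ju)^2-\operatorname{Var}u=\sum_{j=1}^m\E\bigl[u(u-\E_ju)\bigr]-\E u^2+a^2 .
\]

\begin{prop}\label{prop:upper}
Let $\nu$ be admissible, with $\delta>0$, and let $u=(1-\nu)_+$. Then $0\le u\le1$, $\mu=\Pr[\nu<1]$, and
\[
u-\E_ju\le\rho_j\ \text{ for all } j,\qquad a\ge\delta,\qquad \D(u)\le a(a-\delta).
\]
\end{prop}

\begin{proof}
At a point where $u=0$, we have $u-\E_ju\le0$. At a point where $u>0$, the inequality $\E_ju\ge1-\E_j\nu$ gives
\[
u-\E_ju\le\E_j\nu-\nu\le\rho_j-(\nu-\nu_j)\le\rho_j .
\]
Summing over $j$ at such a point, we get $\sum_j(u-\E_ju)\le1-\delta-\nu=u-\delta$. We multiply by $u$ and take expectations to obtain the bound on $\D(u)$. Finally, $\E\nu\le\sum_j\E(\nu-\nu_j)\le1-\delta$, so $a\ge\delta$.
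\end{proof}

\paragraph{Profiles}
It remains to show that $\D(u)$ is large when $\mu$ is small. A \emph{profile} is a pair $(\Lambda,g)$ of the following kind. The function $\Lambda:(0,1]\to[0,\infty)$ is convex, continuously differentiable where it is positive, and satisfies $\Lambda(1)=0$. The function $g$ is a quadratic $g(V)=V^2-\theta V-b$ with $\theta,b\ge0$. We attach to it the function of states
\[
H(\mu,a)=\mu\bigl[\Lambda(\mu)g(V)-(1-\mu)V^2\bigr]_+,\qquad H(0,0)=0 .
\]
Note that $H$ vanishes on the state of a constant function, and that $H$ is non-decreasing in $\Lambda$.

\begin{prop}\label{prop:mono}
For $a>0$ we have $H(\mu,a)=\int_\mu^1h(w,a)\,dw$, where $h\ge0$ is non-increasing in its first argument and non-decreasing in its second. In particular, $H$ is convex in $\mu$.
\end{prop}

\begin{proof}
Put $\chi(V)=g(V)/V^2$. Then $H(\mu,a)>0$ if and only if $\mu<1$ and $\chi(V)\Lambda(\mu)/(1-\mu)>1$. The function $\chi$ is non-decreasing, and $\Lambda(\mu)/(1-\mu)$ is non-increasing by convexity. Decreasing $\mu$ or increasing $a$ increases $V$, so both operations preserve the set $\{H>0\}$. We put $h=0$ outside this set. On it,
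\[
H=\Lambda(\mu)\Bigl(\frac{a^2}{\mu}-\theta a-b\mu\Bigr)-\frac{a^2}{\mu}+a^2 ,
\]
and we put
\[
h=-\frac{\partial H}{\partial\mu}=V^2\bigl(T(\mu)\chi(V)-1\bigr)+\Lambda(\mu)(\theta V+2b),
\]
where $T(\mu)=\Lambda(\mu)-\mu\Lambda'(\mu)$ is the value at $0$ of the tangent line of $\Lambda$ at $\mu$. By convexity, $T$ and $\Lambda$ are non-increasing and $T(\mu)\ge\Lambda(\mu)/(1-\mu)$. Hence $T\chi>1$ on $\{H>0\}$. There $h$ is positive, and it does not decrease when $\mu$ decreases or $a$ increases. The integral formula follows, since $H$ is continuous and $H(1,a)=0$.
\end{proof}

\section{Basic Bound}\label{sec:basic}

We prove lower bounds of the form $\D(u)\ge H(\mu,a)$ by adding one coordinate at a time. Let $(\Lambda,g)$ and $(\tL,g)$ be profiles, with functions $H$ and $\tH$, and let $\rho>0$. We say that they are \emph{$\rho$-compatible} if $\tL\le\Lambda$ and
\begin{equation}\label{eq:comp}
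\tL(z\mu)-\Lambda(\mu)\le(1-z)\frac{x^2}{g(x)}
\end{equation}
whenever $0<\mu\le1$, $0<z<1$, $0<x\le\rho/(1-z)$ and $g(x)>0$. The main point is an inequality for two states.

\begin{lemma}\label{lem:two}
Assume that the profiles are $\rho$-compatible. Let $(\mu_0,a_0)$ and $(\mu_1,a_1)$ be states with $a_0>a_1$. Let $(\mu,a)$ be their average with weights $\pi_0,\pi_1>0$, where $\pi_0+\pi_1=1$. If $a_0-a\le\rho\mu_0$, then
\begin{equation}\label{eq:two}
\tH(\mu,a)\le\pi_0H(\mu_0,a_0)+\pi_1H(\mu_1,a_1)+\pi_0\pi_1(a_0-a_1)^2\Bigl(\frac1{\mu_0}-1\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $\mu_1=\mu_0$.} The function
\[
y\mapsto\tH(\mu_0,y)+y^2\Bigl(\frac1{\mu_0}-1\Bigr)=\max\Bigl\{\mu_0\tL(\mu_0)\,g\Bigl(\frac y{\mu_0}\Bigr),\ y^2\Bigl(\frac1{\mu_0}-1\Bigr)\Bigr\}
\]
is convex, and $\pi_0a_0^2+\pi_1a_1^2-a^2=\pi_0\pi_1(a_0-a_1)^2$. This proves \eqref{eq:two}, even with $\tH$ in place of $H$ on the right. No upper bound on $a_0-a$ is needed here.

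\emph{Case 2: $\mu_1>\mu_0$.} Let $\tilde h$ be the function that Proposition~\ref{prop:mono} gives for $\tH$. For $w\in[\mu_0,\mu_1]$, put $w'=\pi_0\mu_0+\pi_1w$. Since $w'\le w$ and $a>a_1$, we have $\tilde h(w',a)\ge\tilde h(w,a_1)$. Therefore $\pi_1\tH(w,a_1)-\tH(w',a)$ is a non-decreasing function of $w$. The claim follows from Case~1 and $\tH\le H$.

\emph{Case 3: $\mu_1<\mu_0$.} We may assume that $\tH(\mu,a)>0$, so that $g(V)>0$ and $\Lambda(\mu)\ge\tL(\mu)>1-\mu$. Put
\[
z=\frac{\mu}{\mu_0},\qquad x=\frac{a_0-a_1}{\mu_0-\mu_1}=\frac{a_0-a}{\mu_0(1-z)} .
\]
Then $0<z<1$ and $0<x\le\rho/(1-z)$. Define
\[
K=\max\Bigl\{0,\ 1-\Lambda(\mu_0),\ \frac{\tL(\mu)-\Lambda(\mu_0)}{1-z}\Bigr\},\qquad c=\Lambda(\mu_0)+K\ge1 ,
\]
and consider the affine function $\Lambda^\circ(w)=c-Kw/\mu_0$. We have
\begin{equation}\label{eq:K}
Kg(x)\le x^2 .
\end{equation}
This is clear if $K\le1$ or $g(x)\le0$, and otherwise it is \eqref{eq:comp}.

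We compare $\Lambda^\circ$ with the secant of $\Lambda$ through $\mu$ and $\mu_0$, which is the function $w\mapsto\Lambda(\mu_0)+K_1(1-w/\mu_0)$ with $K_1=(\Lambda(\mu)-\Lambda(\mu_0))/(1-z)\ge0$. By convexity, the secant is at most $0$ at $w=1$. It exceeds $1-\mu$ at $w=\mu$, so it exceeds $1$ at $w=0$. Thus $K_1>1-\Lambda(\mu_0)$, and it follows that $K\le K_1$. Since $\mu_1<\mu$, the secant lies below $\Lambda$ at $\mu_1$. Hence
\[
\Lambda^\circ(\mu)\ge\tL(\mu),\qquad \Lambda^\circ(\mu_0)=\Lambda(\mu_0),\qquad 0\le\Lambda^\circ(\mu_1)\le\Lambda(\mu_1)\ \text{ if }\mu_1>0 .
\]
For a state $(w,y)$, let $G(w,y)=w[\Lambda^\circ(w)g(y/w)-(1-w)(y/w)^2]$, with $G(0,0)=0$. The last display gives $\tH(\mu,a)\le G(\mu,a)$ and $G(\mu_i,a_i)\le H(\mu_i,a_i)$ for $i=0,1$. So it suffices to prove \eqref{eq:two} with $G$ in place of both $H$ and $\tH$. Expanding, with the convention $0^2/0=0$, we find
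\[
G(w,y)+y^2\Bigl(\frac1{\mu_0}-1\Bigr)=(c-1)\frac{y^2}{w}-c(\theta y+bw)+\frac{y^2-K(y^2-\theta yw-bw^2)}{\mu_0}.
\]
We must show that the right side is convex along the segment that joins the two states. The first term is convex, because $c\ge1$, and the second is linear. The third is a quadratic form, whose value on the direction $(1,x)$ of the segment is $(x^2-Kg(x))/\mu_0$. This is non-negative by \eqref{eq:K}.
\end{proof}

For $x\in\Omega_m$, we denote by $u_x$ the restriction of $u$ to the points with last coordinate $x$, and by $(\mu_x,a_x)$ its state. It is a function on $\Omega_1\times\cdots\times\Omega_{m-1}$.

\begin{theorem}\label{thm:step}
Let $u:\Omega\to[0,\infty)$. Assume that
\begin{enumerate}
\item the profiles $(\Lambda,g)$ and $(\tL,g)$ are $\rho$-compatible, and $u-\E_mu\le\rho$;
\item $\D(u_x)\ge H(\mu_x,a_x)$ for every $x\in\Omega_m$.
\end{enumerate}
Then $\D(u)\ge\tH(\mu,a)$.
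\end{theorem}

\begin{proof}
We may assume that $a>0$. Put $\bar u=\E_mu$, and let $\|\cdot\|$ be the $L^2$ norm in the first $m-1$ coordinates. Since $\operatorname{Var}u=\E_x\operatorname{Var}u_x+\E_x(a_x-a)^2$, we have
\begin{equation}\label{eq:split}
\D(u)=\E_x\Bigl[\D(u_x)+\|u_x-\bar u\|^2-(a_x-a)^2\Bigr].
\end{equation}
The law of $x$ is a mixture of laws under which $a_x$ still has mean $a$, each supported on one point or on two points $x_0,x_1$ with $a_{x_0}>a>a_{x_1}$. We claim that under each of these laws the bracket in \eqref{eq:split} has mean at least $\tH(\mu',a)$, where $\mu'$ is the mean of $\mu_x$ under that law. The theorem then follows from the convexity of $\tH$ in $\mu$.

For one point the claim is immediate. For two points, with weights $\pi_0$ and $\pi_1$, we index everything by $0$ and $1$. Outside the support of $u_0$, both $u_0-u_1$ and $u_0-\bar u$ are non-positive. Therefore
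\[
a_0-a\le\E\bigl[(u_0-\bar u)\mathbf 1_{u_0>0}\bigr]\le\rho\mu_0
\]
and $a_0-a_1\le\E[(u_0-u_1)\mathbf 1_{u_0>0}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|u_0-u_1\|^2\ge\frac{(a_0-a_1)^2}{\mu_0}.
\end{equation}
Moreover, $\sum_i\pi_i\|u_i-\bar u\|^2\ge\pi_0\pi_1\|u_0-u_1\|^2$ and $\sum_i\pi_i(a_i-a)^2=\pi_0\pi_1(a_0-a_1)^2$. The mean of the bracket is thus at least the right side of \eqref{eq:two}, and Lemma~\ref{lem:two} proves the claim.
\end{proof}

Our first choice of profile is designed to be exact when $u$ is the indicator function of a product set. For $0\le\eps<1$, let $\kappa(\eps)=-\log(1-\eps)-\eps\ge0$, and put $\kappa_i=\kappa(\rho_1)+\cdots+\kappa(\rho_i)$.

\begin{prop}\label{prop:var1}
Let $u:\Omega\to[0,1]$ be non-zero, with $u-\E_ju\le\rho_j<1$ for every $j$. Then
\[
\D(u)\ge a\Bigl[\Bigl(\log\frac1\mu-\kappa_m\Bigr)_+\frac{V-\rho}{1-\rho}-(V-a)\Bigr]_+ .
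\]
\end{prop}

\begin{proof}
We order the coordinates so that $\rho_1\le\cdots\le\rho_m=\rho$, and we use induction on $m$. Take
\[
g(V)=V^2-\rho V,\qquad \Lambda(\mu)=\frac{(\log\frac1\mu-\kappa_{m-1})_+}{1-\rho},\qquad \tL(\mu)=\frac{(\log\frac1\mu-\kappa_m)_+}{1-\rho},
\]
where $\kappa_0=0$. The assertion is that $\D(u)\ge\tH(\mu,a)$.

The second assumption of Theorem~\ref{thm:step} is trivial for $m=1$, where the functions $u_x$ are constants. For $m\ge2$ it follows from the induction hypothesis, because $(V-\rho)/(1-\rho)$ is a non-increasing function of $\rho$ when $V\le1$.

It remains to check \eqref{eq:comp}. From $\log w\le w-1$ we get
\[
\log\frac1z-\kappa(\rho)=\log\frac{1-\rho}{z}+\rho\le(1-\rho)\frac{1-z}{z}.
\]
Hence $\tL(z\mu)-\Lambda(\mu)\le(1-z)/z$. On the other hand, $g(x)/x^2=1-\rho/x\le z$ whenever $0<x\le\rho/(1-z)$.
\end{proof}

\begin{theorem}\label{thm:basic}
Let $\K$ be a field, let $S=S_1\times\cdots\times S_m\subseteq\K^m$ be a finite grid, and let $F\ne0$ have degree at most $d_j$ in $X_j$ for every $j$. Assume that the numbers $\rho_j=d_j/(rs_j)$ satisfy
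\[
\rho_1+\cdots+\rho_m+\max_j\rho_j\le1 .
\]
Then the number of zeros of $F$ in $S$ of multiplicity at least $r$ is at most
\[
s_1\cdots s_m-\prod_{j=1}^m\Bigl(s_j-\frac{d_j}{r}\Bigr).
\]
More generally, $\Pr[\nu<1]\ge\prod_j(1-\rho_j)$ for every admissible $\nu$ with $\delta\ge\rho$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mult}, it suffices to prove the last statement. Let $u=(1-\nu)_+$. We may assume that $\mu<1$, so that $1\ge V>a\ge\delta\ge\rho$. Propositions~\ref{prop:upper} and~\ref{prop:var1} give
\[
\log\frac1\mu-\kappa_m\le(1-\rho)\frac{V-\delta}{V-\rho}.
\]
Since $\delta\ge\rho$, the right side is non-decreasing in $V$, and at $V=1$ it equals $1-\delta$. Therefore
\[
\log\frac1\mu\le\kappa_m+\sum_{j=1}^m\rho_j=-\sum_{j=1}^m\log(1-\rho_j).\qedhere
\]
\end{proof}

\paragraph{Examples.}
The following examples show that the bound is attained and that its hypotheses are needed. For a finite set $A\subseteq\K$, we write $Z_A(X)=\prod_{c\in A}(X-c)$.

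First, suppose that $r$ divides every $d_j$, and choose $A_j\subseteq S_j$ with $|A_j|=d_j/r$. Then
\begin{equation}\label{eq:ex1}
F=\prod_{j=1}^mZ_{A_j}(X_j)^r\qquad\text{has}\qquad\mu_r(F)=\prod_{j=1}^m(1-\rho_j).
\end{equation}

Second, let $\rho=\rho_m$ and $\delta>0$. Suppose that $s_j$ divides $d_j$ for $j<m$, and that the integer $r'=r-\sum_{j<m}d_j/s_j=r(\delta+\rho)$ divides $d_m$. Choose $A\subseteq S_m$ with $|A|=d_m/r'$. Then
\begin{equation}\label{eq:ex2}
F=Z_A(X_m)^{r'}\prod_{j<m}Z_{S_j}(X_j)^{d_j/s_j}\qquad\text{has}\qquad\mu_r(F)=\frac{\delta}{\delta+\rho}.
\end{equation}
For any rational $\rho_j$, the divisibility conditions of both examples hold for suitable $r$ and $s_j$. The examples correspond to two of Samuels' extremal distributions. Now take $m=2$, $\rho_2=1/2$ and a rational $\rho_1\in(0,1/2)$. Then \eqref{eq:ex2} has
\[
\mu_r(F)=1-\frac1{2(1-\rho_1)}<\frac{1-\rho_1}{2},
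\]
while $\delta/\rho=1-2\rho_1$ can be arbitrarily close to $1$. Thus the condition $\delta\ge\rho$ cannot be replaced by $\delta\ge c\rho$ for any constant $c<1$.

Finally, the lexicographic leading monomial cannot take the place of the Newton polytope. Let $m=2$ and $r\ge2$. Take $A\subset S_1$ with $r|A|=s_1$, and a non-empty proper subset $B\subset S_2$. Choose $\phi\in\K[X_2]$ with $\phi\equiv1$ modulo $Z_B^r$ and $\phi\equiv0$ modulo $Z_{S_2\setminus B}^r$, and let
\[
F=Z_B(X_2)^{r-1}\Bigl(\phi(X_2)Z_{S_1}(X_1)+\bigl(1-\phi(X_2)\bigr)Z_A(X_1)^r\Bigr).
\]
For the order with $X_1>X_2$, the leading monomial has exponents $d_1=s_1$ and $d_2=(r-1)|B|$. The zeros of multiplicity at least $r$ are the points of $(S_1\times B)\cup(A\times S_2)$. With $\rho_j$ computed from these exponents, we get
\[
\mu_r(F)=\Bigl(1-\frac1r\Bigr)\Bigl(1-\frac{|B|}{s_2}\Bigr)=1-\rho_1-\rho_2 .
\]
So the Schwartz--Zippel bound is attained and \eqref{eq:foot} fails, although $\rho_1$ and $\rho_2$ can be arbitrarily small.

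\section{General Bound}\label{sec:general}

When $\delta<\rho$, the two examples \eqref{eq:ex1} and \eqref{eq:ex2} compete, and we need a family of profiles that accounts for both. Define
\[
\Lambda_*(\mu)=\begin{cases}\log(1/\mu),&1/e\le\mu\le1,\\ 2-e\mu,&0<\mu\le1/e,\end{cases}
\qquad\qquad \psi(\eps)=\frac{\eps}{\Lambda_*(1-\eps)}\quad(0<\eps<1),
\]
and $\psi(0)=1$. The function $\Lambda_*$ is convex and continuously differentiable. Since $y\mapsto\Lambda_*(e^{-y})$ is concave and vanishes at $0$, we have
\begin{equation}\label{eq:sub}
\Lambda_*(z\mu)\le\Lambda_*(z)+\Lambda_*(\mu).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi$ is decreasing on $[0,1)$ and concave on $[0,1-1/e]$. The function $s\mapsto\psi(\sqrt s)$ is convex on $(0,1)$.
\end{lemma}

\begin{proof}
As $\psi$ is continuously differentiable, the last assertion follows if $\eps\psi''-\psi'\ge0$ on both sides of $1-1/e$. For $\eps\ge1-1/e$, the function $\psi(\eps)=\eps/(e\eps-e+2)$ is convex and decreasing, so this inequality holds.

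For $\eps\le1-1/e$, put $z=1-\eps$. Then $\psi(\eps)=\int_0^1z^\tau\,d\tau$, which is concave and decreasing in $\eps$. Since $\eps\le2/3$,
\[
z^2(\eps\psi''-\psi')=\int_0^1\tau z^\tau(1-2\eps+\eps\tau)\,d\tau\ge\eps\int_0^1\tau z^\tau\Bigl(\tau-\frac12\Bigr)d\tau .
\]
The last integral is non-negative, because $\tau z^\tau$ is increasing on $[0,1]$ when $z\ge1/e$.
\end{proof}

\begin{prop}\label{prop:var2}
Let $u:\Omega\to[0,\infty)$ be non-zero, with $u-\E_ju\le\rho$ for every $j$. If $V>\rho$, then
\[
\D(u)\ge a\Bigl[V\,\psi\Bigl(\frac\rho V\Bigr)\Lambda_*(\mu)-(V-a)\Bigr].
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:psi}, the tangent line of $s\mapsto\psi(\sqrt s)$ at $(\rho/V)^2$ gives constants $\gamma>0$ and $\beta\ge0$ such that
\[
\gamma(1-\beta\eps^2)\le\psi(\eps)\qquad(0<\eps<1),
\]
with equality at $\eps=\rho/V$. We fix these constants and take $g(x)=x^2-\beta\rho^2$ and $\Lambda=\tL=\gamma\Lambda_*$. If $0<x\le\rho/(1-z)$ and $g(x)>0$, then \eqref{eq:sub} gives, for all $w\in(0,1]$,
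\[
\bigl(\Lambda(zw)-\Lambda(w)\bigr)\frac{g(x)}{x^2}\le\Lambda_*(z)\,\gamma\bigl(1-\beta(1-z)^2\bigr)\le\Lambda_*(z)\psi(1-z)=1-z .
\]
Thus this profile is $\rho$-compatible with itself. Starting from constant functions and applying Theorem~\ref{thm:step} once for each coordinate, we obtain $\D(u)\ge H(\mu,a)$. The claim follows, since $\gamma g(V)=V^2\psi(\rho/V)$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\K$ be a field, let $S=S_1\times\cdots\times S_m\subseteq\K^m$ be a finite grid, and let $F\ne0$ have degree at most $d_j$ in $X_j$ for every $j$. With the notation \eqref{eq:par}, assume that $\delta>0$. Then
\[
\mu_r(F)\ge\min\Bigl\{\frac{\delta}{\delta+\rho},\ \max\Bigl\{\frac1e,\ (1-\rho)^{(1-\delta)/\rho}\Bigr\}\Bigr\}.
\]
The same bound holds for $\Pr[\nu<1]$, for every admissible $\nu$ with $\delta>0$.
\end{theorem}

\begin{proof}
Again it suffices to treat an admissible $\nu$. Let $u=(1-\nu)_+$, and suppose that $\mu<\delta/(\delta+\rho)$. By Proposition~\ref{prop:upper}, we have $1\ge V\ge\delta/\mu>\rho/(1-\mu)$. Hence the numbers $\eps_0=\rho/V$ and $\eps_1=1-\mu$ satisfy $\rho\le\eps_0<\eps_1<1$. Consider the function
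\[
f(\eps)=\Lambda_*(\mu)\psi(\eps)-1+\frac{\delta}{\rho}\,\eps .
\]
Propositions~\ref{prop:upper} and~\ref{prop:var2} give $f(\eps_0)\le0$, while our supposition gives
\[
f(\eps_1)=\frac\delta\rho(1-\mu)-\mu>0 .
\]

We first show that $\mu\ge1/e$. Assume the contrary, and put $Y(\eps)=e\eps-e+2$. For $1-1/e\le\eps\le\eps_1$, we have
\[
\frac{f(\eps)}{\eps}=\frac{Y(\eps_1)}{Y(\eps)}-\frac1\eps+\frac\delta\rho .
\]
The derivative of this expression is at most $-e/Y(\eps)+1/\eps^2$. This is negative, because $Y(\eps)<e\eps^2$ is equivalent to $\eps(1-\eps)<1-2/e$, and $1-2/e>1/4$. Therefore $f>0$ on $[1-1/e,\eps_1]$. On $[0,1-1/e]$ the function $f$ is concave, and $f(0)=\Lambda_*(\mu)-1>0$. So $f>0$ on all of $[0,\eps_1]$, which contradicts $f(\eps_0)\le0$.

Thus $\mu\ge1/e$, and $f$ is concave on $[0,\eps_1]$. Since $f(\eps_0)\le0<f(\eps_1)$ and $\rho\le\eps_0$, we must have $f(\rho)\le0$. This says that
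\[
\log\frac1\mu\le\frac{1-\delta}{\rho}\log\frac1{1-\rho}.\qedhere
\]
\end{proof}

Combining the two theorems with \eqref{eq:ex1} and \eqref{eq:ex2}, we obtain the following answer to Problem~\ref{prob}.

\begin{coro}\label{coro:exact}
Let $\rho_1,\ldots,\rho_m$ be positive rational numbers with $\delta>0$. Let $\mu^*$ be the infimum of $\mu_r(F)$ over all fields, grids, integers $r$ and non-zero polynomials $F$ with $\deg_{X_j}F\le\rho_jrs_j$ for every $j$.
\begin{enumerate}
\item If $\delta\ge\rho$, then $\mu^*=\prod_j(1-\rho_j)$.
\item If $\delta\le\rho/(e-1)$, then $\mu^*=\delta/(\delta+\rho)$.
\item If $\rho_1=\cdots=\rho_m$, then
\[
\mu^*=\min\Bigl\{(1-\rho)^m,\ \frac{1-m\rho}{1-(m-1)\rho}\Bigr\}.
\]
\end{enumerate}
In these cases, $\mu^*$ is attained by a product of univariate linear factors. In all other cases, $1/e\le\mu^*<1/2$.
\end{coro}

\begin{remark}
The variables may also be grouped into blocks. Suppose that the sets $S_j$ in the $i$-th block have a common size $\sigma_i$, and that $F$ has total degree at most $d_i$ in that block. Regard each block as one coordinate. The proof of Proposition~\ref{prop:mult} is unchanged, except that its last step uses the fact that a non-zero polynomial of total degree $d$ has average multiplicity at most $d/\sigma$ on a grid with sides $\sigma$ \cite{DKSS}. Hence both lower bounds for $\mu_r(F)$ hold with $\rho_i=d_i/(r\sigma_i)$, which covers Newton polytopes contained in a product of simplices.
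\end{remark}

\paragraph{List decoding of toric codes}
Let $P\subseteq\R_{\ge0}^m$ be an $m$-dimensional lattice polytope, with Ehrhart polynomial $L_P$, and let $\ell_j$ be the length of its projection on the $j$-th axis. The toric code of $P$ consists of the values, at distinct points $p_1,\ldots,p_n\in(\Fq^*)^m$, of the polynomials $f$ with Newton polytope in $P$. Let $y\in\Fq^n$ be a received word, and let $\lambda,r$ be positive integers with
\begin{equation}\label{eq:interp}
\sum_{k=0}^\lambda L_P(k)>n\binom{m+r}{m+1}.
\end{equation}
The Improved Method of \cite{BGT} finds a non-zero polynomial $Q(X,Y)$, supported on the $\lambda$-th dilate of the pyramid over $P$, that has multiplicity at least $r$ at every $(p_i,y_i)$. It then computes the roots of $Q$ as a polynomial in $Y$.

\begin{coro}\label{coro:dec}
Assume \eqref{eq:interp}, and assume that the evaluation set contains a grid with sides $s_1,\ldots,s_m$. Put $\rho_j=\lambda\ell_j/(rs_j)$. If $\delta\ge\rho$, then the Improved Method finds every codeword that agrees with $y$ in more than
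\[
n-\prod_{j=1}^m\Bigl(s_j-\frac{\lambda\ell_j}{r}\Bigr)
\]
positions. If only $\delta>0$ is assumed, the same holds with the product replaced by $s_1\cdots s_m$ times the bound of Theorem~\ref{thm:general}.
\end{coro}

\begin{proof}
Let $f$ define such a codeword, and suppose that $F(X)=Q(X,f(X))$ is non-zero. Its Newton polytope lies in $\lambda P$ by \cite[Proposition 2]{BGT}. After division by a monomial, which changes no multiplicity on the torus, $F$ has degree at most $\lambda\ell_j$ in $X_j$. At every point where $f$ agrees with $y$, the multiplicity of $F$ is at least $r$. This contradicts Theorem~\ref{thm:basic} or Theorem~\ref{thm:general}, respectively. Hence $F=0$ and $f$ is a root of $Q$.
\end{proof}

\begin{remark}
The conditions on $\delta$ depend on $\lambda$ and $r$ only through $\lambda/r$, so we may let $r\to\infty$. By \cite[Proposition 1]{BGT}, condition \eqref{eq:interp} can be met with $\lambda/r\to(n/(m!\operatorname{vol}P))^{1/(m+1)}$. For the cube $P=[0,d]^m$ on the full torus, all $\rho_j$ then tend to
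\[
\omega=\Bigl(\frac{d}{m!\,(q-1)}\Bigr)^{1/(m+1)} .
\]
If $m\omega<1$, the method reaches every relative radius below
\[
\min\Bigl\{(1-\omega)^m,\ \frac{1-m\omega}{1-(m-1)\omega}\Bigr\},
\]
whereas the Schwartz--Zippel analysis gives $1-m\omega$. At $\omega=1/(m+1)$, the radius improves from $1/(m+1)$ to more than $1/e$. This is a statement about the interpolation algorithm only. For tensor products of Reed--Solomon codes, a larger radius is known by a different algorithm \cite{GGR}.
\end{remark}

\section{Conclusion}

We have shown that the footprint bound extends to zeros of any multiplicity $r$, provided that all individual degrees are bounded and $\sum_j\rho_j+\max_j\rho_j\le1$. For equal rational $\rho_j$, we have found the optimal bound in the whole range $\sum_j\rho_j<1$.

Two questions remain open. For unequal $\rho_j$ with $\rho/(e-1)<\delta<\rho$, we have not determined $\mu^*$, and we expect it to equal the value for independent sums found in \cite{Ling}. Also, our bounds see a polytope only through a box, or a product of simplices, that contains it. We do not know whether the bounding box in Theorem~\ref{thm:basic} can be replaced by a minimum over the vertices of the Newton polytope, as in the footprint profile of \cite{BGT}.

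\end{document}
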